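# How Many Machines Can Train an Ordinal Ranker? A Square-Root Barrier Created by Data Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinal ranker with $K$ classes can be trained by expanding each instance into $K-1$ binary rows, fitting logistic models on separate batches, and merging the local coefficients and Hessians. We ask how many batches these messages can support under the best possible merge rule, when the features may differ between batches. The answer depends on the expansion. With $N$ instances and at least three features, the rate $N^{-1/2}$ is attainable if and only if the number of batches is $O(N^{3/4})$ for $K=2$, and if and only if it is $O(N^{1/2})$ for every $K\ge3$. The lower bounds cover all merge rules. We also give two ways past the ordinal barrier, each supporting $O(N^{3/4})$ batches. One divides the expanded data by threshold. The other adds the score covariance to the message and merges with a cubic estimating function.

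## KEYWORDS

Ordinal Ranking, Divide-and-Conquer, Summary Statistics, Lower Bounds

## 1 INTRODUCTION

Ratings, risk grades and advertising outcomes are ordered labels. The reduction of Li and Lin [9] lets a binary classifier learn them, at the price of a dataset $K-1$ times larger. Tang, Chaudhuri, Bagherjeiran and Zhou [14] handle this growth by divide-and-conquer (DC). Each machine expands a batch of instances, fits a logistic model, and reports a coefficient vector and a Hessian. They suggest that further growth can be absorbed by adding machines.

Standard averages of local estimates lose the full-data rate beyond about $\sqrt N$ machines, because local biases do not average out. This need not be a limitation of the messages, since another function of the same messages might remove the bias. We ask whether such a function exists, and whether the expansion affects the answer.

Our contributions are as follows.

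- For $K\ge3$, no merge rule retains the rate $N^{-1/2}$ beyond order $N^{1/2}$ batches.
- For $K=2$, where nothing is expanded, the exact limit is $N^{3/4}$.
- For every $K$, either of two explicit modifications reaches $N^{3/4}$. Both use one round of communication and uncorrected local estimates, and neither needs a common feature distribution.

## 2 RELATED WORK

Let $\hat\theta_m$ and $\hat H_m$ be the estimate and Hessian from batch $m=1,\dots,M$. The inverse variance weighted average (**IVWA**) is

$$\text{IVWA:}\quad \hat\theta=\Big(\sum_m\hat H_m\Big)^{-1}\sum_m\hat H_m\hat\theta_m .$$

For likelihood estimates it is efficient when $M$ is fixed [10] or grows slowly [11]. The **RIVWA** method [14, 15] applies the same formula to de-biased lasso estimates, and equals IVWA when the penalty is zero.

Several methods allow more batches by using more than these messages. The subsampled average (**SAVGM**) [17] refits on local subsamples and reaches $N^{2/3}$ for identically distributed batches. Gu and Chen [7] reach $o(N^{2/3})$ for heterogeneous batches, with full efficiency, by correcting bias locally. **ReBoot** [16] reaches $N^{3/4}$ up to logarithms when the batches share a feature distribution known to the server. These results analyze particular algorithms. We determine the limit over all algorithms that receive the coefficient and the Hessian.

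We borrow several ideas. The link between $\sqrt{\det H}$ and bias in canonical exponential families is due to Firth [6], who uses it as a penalty during fitting. Cubic corrections of studentized statistics appear in Hall [8]. Our lower bounds follow the principle that a score in the closure of the nuisance tangents rules out root-$N$ estimation [3, 4]. Here the tangents appear at different orders in the batch size, and those orders determine the thresholds.

## 3 ORDINAL TO BINARY REDUCTION

An instance $(x,y)\in\mathbb R^D\times\{1,\dots,K\}$ is expanded into the rows $x^k=(x,e_k)$ with labels $y^k=1[y>k]$, for $k=1,\dots,K-1$. Let $\sigma$ be the sigmoid and $\theta=(\beta,b_1,\dots,b_{K-1})\in\mathbb R^d$, where $d=D+K-1$. Given the features, labels of different instances are independent, and

$$P(y>k\mid x)=\sigma(\theta\cdot x^k).$$

The negative gradient and the Hessian of the logistic loss of one expanded instance are

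$$s(\theta;x,y)=\sum_k\{y^k-\sigma(\theta\cdot x^k)\}x^k,\qquad H(\theta;x)=\sum_k\sigma'(\theta\cdot x^k)\,x^kx^{k\top}.$$

For $K=2$, the covariance of $s$ is $H$. For $K\ge3$, the copies of an instance are correlated and this identity fails. The inverse Hessian is then not the variance of the estimate, although [14] treats it as such.

## 4 DIVIDE AND CONQUER ALGORITHMS

The data form $M$ batches of $n$ instances, so $N=nM$. In the **standard scheme**, batch $m$ reports the minimizer $\hat\theta_m$ of its unpenalized expanded loss, together with $\hat H_m=n^{-1}\sum_iH(\hat\theta_m;x_i)$. It reports a failure symbol if no minimizer exists. A *merge rule* is any measurable, possibly randomized, function of the messages. We propose two alternatives.

**Division by threshold.** Machine $(m,k)$ receives only the $k$-th copy of each instance in batch $m$. It fits a binary logistic regression for $J_k\theta=(\beta,b_k)$ and reports its estimate $\hat\theta_{mk}$ and average Hessian $\hat H_{mk}$. The server computes

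$$\tilde\theta=\Big(\sum_{m,k}J_k^\top W_{mk}J_k\Big)^{-1}\sum_{m,k}J_k^\top W_{mk}\hat\theta_{mk},\qquad W_{mk}=\frac{\hat H_{mk}}{\sqrt{\det\hat H_{mk}}}.\tag{1}$$

For $K=2$, this is a merge rule for the standard scheme.

**Cubic merging.** Keep the standard division, and let each batch also report $\hat\Sigma_m=n^{-1}\sum_i s(\hat\theta_m;x_i,y_i)^{\otimes2}$. Put

$$c_m=\frac{\det\hat H_m}{\det\hat\Sigma_m},\qquad q_m(t)=n(\hat\theta_m-t)^\top\hat H_m\hat\Sigma_m^{-1}\hat H_m(\hat\theta_m-t).$$

The server starts at the IVWA estimate and applies the following update twice, without further communication:

$$t\leftarrow t+\Big(2\sum_mc_m\hat H_m\Big)^{-1}\sum_mc_m\{d+4-q_m(t)\}\hat H_m(\hat\theta_m-t).\tag{2}$$

## 5 THEORETICAL RESULTS

We fix $D$, $K$ and $c_0\in(0,1)$, let $n\to\infty$, and let $M$ depend on $n$. We assume:

- **(C1)** $\theta$ lies in a compact set $\Theta\subset\{b_1>\dots>b_{K-1}\}$ that has an interior point with $\beta=0$.
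- **(C2)** In every batch, $x_i\in[-1,1]^D$ and $n^{-1}\sum_i(x_i,1)(x_i,1)^\top\succeq c_0I$.

The designs are otherwise arbitrary and are unknown to the server. An estimator is *root-$N$* if its error is $O_P(N^{-1/2})$ uniformly under (C1) and (C2).

**Theorem 5.1.** *Let $K\ge3$ and $D\ge3$. The standard scheme has a root-$N$ merge rule if and only if $M=O(N^{1/2})$. If $M/N^{1/2}\to\infty$, then every merge rule $\tilde\theta$ satisfies, for every $L>0$,*

$$\liminf_{n\to\infty}\ \sup_{\theta,\ \mathrm{designs}}P\big(\sqrt N\,\|\tilde\theta-\theta\|\ge L\big)\ge\tfrac12.\tag{3}$$

**Theorem 5.2.** *Let $K=2$ and $D\ge3$. The standard scheme has a root-$N$ merge rule if and only if $M=O(N^{3/4})$. If $M/N^{3/4}\to\infty$, then* (3) *holds.*

**Theorem 5.3.** *Let $K\ge2$ and $D\ge1$, and let $M$ be bounded by a power of $n$. The estimators* (1) *and* (2) *have error $O_P(N^{-1/2}+n^{-2})$, uniformly under* (C1) *and* (C2)*. In particular, both are root-$N$ for $M=O(N^{3/4})$.*

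Theorem 5.1 says that IVWA already supports as many batches, in order of magnitude, as the ordinal messages permit. Theorem 5.2 shows that this is false for binary labels. Theorem 5.3 locates the cause in the unreported correlation between copies: the square-root barrier disappears when the copies are separated or their covariance is reported. Proofs are in the Appendix.

## 6 DISCUSSION

The lower bounds use feature distributions that vary between batches, as happens when data are stored by site or date. They make no claim about uniformly shuffled data, penalized messages, or messages with local bias corrections. Theorem 5.3 concerns rates, and its estimators need not have the variance of the full-data estimator. We prove that $N^{3/4}$ is the exact limit only for the standard scheme with $K=2$. Its sharpness for the two modified ordinal schemes remains open.

## APPENDIX A: UPPER BOUNDS

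Consider one batch. Put $\varepsilon=n^{-1/2}$ and $\Phi(t)=n^{-1}\sum_{i,k}\log(1+e^{t\cdot x_i^k})$. Let $H,T,Q,R$ be the derivatives of $\Phi$ of orders $2,3,4,5$ at the true $\theta$. With $s_i(t)=s(t;x_i,y_i)$, define

$$S=\varepsilon\sum_is_i(\theta),\quad \Sigma=\operatorname{Cov}S,\quad \kappa=n^{-1}\sum_i\mathbb E\,s_i(\theta)^{\otimes3},$$

$$\zeta=H^{-1}S,\quad V=H^{-1}\Sigma H^{-1},\quad z=\sqrt n(\hat\theta-\theta).$$

Brackets denote contraction, so $T[\zeta]$ is a matrix and $T[V]$ is a vector. All these tensors are bounded. By (C2), and since class probabilities are bounded below, $H$ and $\Sigma$ are uniformly positive definite.

Let $U$ collect $S$ and the centered, $\sqrt n$-scaled values at $\theta$ of $n^{-1}\sum_is_i(t)^{\otimes2}$ and its first two derivatives. By Hoeffding's inequality, $|U|\le\log n$ except with probability smaller than every power of $n$. On this event, the inverse function theorem solves $\nabla\Phi(\hat\theta)-\nabla\Phi(\theta)=\varepsilon S$ and gives

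$$z=\zeta-\tfrac\varepsilon2H^{-1}T[\zeta,\zeta]+\cdots,\quad \hat H=H+\varepsilon T[\zeta]+\cdots,\quad \hat\Sigma=\Sigma+\varepsilon G+\cdots.\tag{4}$$

Here $G$ is a component of $U$, with $\operatorname{Cov}(S_i,G_{jk})=\kappa_{ijk}$. Evaluating $\hat\Sigma$ at $\hat\theta$ adds no first-order term, because $\nabla s_i$ is nonrandom and $\mathbb Es_i(\theta)=0$.

Let $F(z,H,\Sigma)$ be an odd polynomial in $z$ with smooth coefficients. Each power of $\varepsilon$ in its expansion adds one degree in $U$, so

$$F(z,\hat H,\hat\Sigma)=F_0(S)+\varepsilon F_1(U)+\varepsilon^2F_2(U)+O\big(\varepsilon^3(1+|U|)^{C}\big),$$

where $F_0,F_2$ are odd polynomials and $F_1$ is even. By the moment–cumulant formula, the mean on our event is $\varepsilon b+O(\varepsilon^3)$. The coefficient $b$ is the mean of $F_1+\frac16\kappa[\nabla^3]F_0$ when $U$ is replaced by a Gaussian vector with the same covariance. Independence across batches and a union bound give

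$$M^{-1}\sum_mF(z_m,\hat H_m,\hat\Sigma_m)=\varepsilon M^{-1}\sum_mb_m+O_P(M^{-1/2}+\varepsilon^3).\tag{5}$$

Taking $F=Hz$ shows that IVWA has error $O_P(N^{-1/2}+n^{-1})$. This proves sufficiency in Theorem 5.1.

**Proof of Theorem 5.3.** From (4),

$$\hat Hz=S+\tfrac\varepsilon2T[\zeta,\zeta]+\cdots,\qquad \det\hat H=\det H\,\{1+\varepsilon T[H^{-1},\zeta]+\cdots\}.$$

For (1), take $F=Hz/\sqrt{\det H}$. Then

$$b=\tfrac12(\det H)^{-1/2}\{T[V]-\Sigma H^{-1}T[H^{-1}]\}.$$

Each machine holds independent binary rows, so $\Sigma=H$ and $b=0$. Apply (5) for each $k$ and use $\sum_kJ_k^\top J_k\succeq I$.

For (2), take $F=\det H\cdot g(Hz,\Sigma)$, where $g(S,\Sigma)=(d+4-S^\top\Sigma^{-1}S)S/\det\Sigma$. By Gaussian integration by parts, the terms of $b/\det H$ containing $T$ are

$$\mathbb E\big\{T[H^{-1},\zeta]\,g+\tfrac12T[\zeta,\zeta]\cdot\nabla_Sg\big\}=\tfrac12\mathbb E\big\{g\,T[\zeta,\zeta,\Sigma^{-1}S]\big\}.$$

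This vanishes, because $\mathbb E\{(S^\top\Sigma^{-1}S)P(S)\}=(d+4)\mathbb EP(S)$ for every homogeneous quartic $P$. For the terms containing $\kappa$, change coordinates so that $\Sigma=I$. Summing over repeated indices, we have

$$\tfrac16\kappa[\nabla^3]g_a=-\kappa_{ajj},\qquad \kappa_{ijk}\,\mathbb E\,\partial_{S_i}\partial_{\Sigma_{jk}}g_a=-2\kappa_{ajj}+3\kappa_{ajj}.$$

These cancel, so $b=0$.

The Gaussian mean of $\nabla_zF$ is $2(\det H/\det\Sigma)H$. Hence the batch average of $\nabla_zF$ differs from $2M^{-1}\sum_mc_m\hat H_m$ by $O_P(\delta)$, where $\delta=M^{-1/2}+\varepsilon$. If $h=\sqrt n(t-\theta)$ is $O_P(\delta)$, one update therefore replaces it by $O_P(M^{-1/2}+\varepsilon^3+\delta|h|)$. IVWA has $h=O_P(\delta)$, so two updates give $O_P(M^{-1/2}+\varepsilon^3)$. Dividing by $\sqrt n$ finishes the proof. ∎

This also proves sufficiency in Theorem 5.2.

## APPENDIX B: LOWER BOUNDS

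Put $j=1$ if $K\ge3$ and $j=3$ if $K=2$. By passing to subsequences, it suffices to prove (3) when $M/n^j\to\infty$. We show that a change in the distribution of designs can imitate a shift of $\theta$.

### B.1 A family of designs

Fix an interior point $\theta^*$ of $\Theta$ with $\beta^*=(\beta_1,0,\dots,0)$ and $\beta_1\ne0$. From now on, $z$ is centered at $\theta^*$ and all tensors are evaluated there. Write $\eta=\beta_1x_1$, and let $v\in\mathbb R^2$ be the last two features. Let $\mathcal H$ be the space of symmetric $d\times d$ matrices whose threshold block is diagonal.

**Lemma B.1.** *(a) For $t$ near $\theta^*$ and fixed $y$, no nonzero linear functional of $(s(t;x,y),H(t;x))\in\mathbb R^d\times\mathcal H$ is constant on an open set of $x$.*

*(b) Let $K\ge3$ and $r\in\{2,3\}$. The function $\sum_k\sigma^{(r-1)}(\eta+b_k)$ and the $r$-th central moment $\mu_r(\eta)$ of $y$ are linearly independent on every interval.*

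*Proof.* (a) Suppose $a\cdot s+\sum_k\sigma'(t\cdot x^k)\,G[x^k,x^k]$ is constant, with $G\in\mathcal H$. Continue it meromorphically in $x_1$. Different $k$ have disjoint infinite sets of poles. The double poles force $G[x^k,x^k]\equiv0$ for every $k$, so $G=0$. The simple poles then force $a=0$.

(b) The difference of the two functions is a sum of mixed central moments of the $y^k$, whose poles have order below $r$. Both functions have poles of order $r$, so the only possible linear relation is equality. As $\eta\to-\infty$, they are asymptotic to $e^\eta\sum_ke^{b_k}$ and $e^\eta\sum_k\{k^r-(k-1)^r\}e^{b_k}$, which differ. ∎

Let $q_0$ be a product of smooth even densities supported in $[-1,1]$, each with variance above $c_0$. For a symmetric $r$-tensor $\tau$ on $\mathbb R^2$, let $O_\tau(v)$ be the polynomial of degree at most $r$ that is $q_0$-orthogonal to lower degrees and satisfies $\mathbb E_0[O_\tau v^{\otimes r}]=\tau$. Adding $q_0\,g(\eta)O_\tau(v)$ to the density changes $\mathbb E[f(\eta)v^{\otimes r}]$ by $\mathbb E_0[fg]\tau$. It changes no moment of degree below $r$ in $v$.

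Use a subscript $v$ for the entries of a tensor whose indices all belong to $v$. For the population tensors, $H_v,T_v,Q_v,R_v$ have the form $\mathbb E[\sum_k\sigma^{(r-1)}(\eta+b_k)v^{\otimes r}]$, and $\Sigma_v,\kappa_v$ have the form $\mathbb E[\mu_rv^{\otimes r}]$. Choosing smooth dual functions by Lemma B.1, we obtain densities $q_{\xi,e}$ that are affine in the following parameters.

- $H_v$, and also $\Sigma_v$ if $K\ge3$, are moved independently by perturbations with $r=2$.
- The remaining coordinates $\omega$ of $H\in\mathcal H$ are moved using part (a), keeping $H_v$ and the total mass fixed. Let $\omega_0$ be their value under $q_0$. The parameter $\Sigma_v$ denotes the value of that block at $\omega=\omega_0$.
- If $K\ge3$, then $e$ consists of independent increments of $T_v$ and $\kappa_v$, with $r=3$. If $K=2$, then $e=(e_3,e_4,e_5)$, where the degree-$r$ perturbation adds $e_r$ to $(\nabla^r\Phi)_v$.

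Here $\xi$ collects the parameters in the first two items. Neither $H$ nor $\Sigma$ depends on $e$. At $\omega=\omega_0$, neither has entries linking $v$ to the other coordinates.

Restrict $(\xi,e)$ to a small neighborhood, so that $q_{\xi,e}$ is a density whose Gram matrix exceeds $c_0I$. Let $\pi$ be a product of smooth bump densities in $H_v$, $\omega$, $e$ and, when present, $\Sigma_v$, each positive on an open ball. Each batch independently draws $(\xi,e)$ from a prior, and then draws $n$ independent features from $q_{\xi,e}$. A design violating (C2) is replaced by a fixed admissible one. This has exponentially small probability and affects no expansion below.

### B.2 The law of one message

For a smooth compactly supported signed prior $\varrho$, let $P_n^\varrho$ be the resulting signed law of $(z,\hat H)$ under $\theta^*$. Write $\phi_V$ for the $N(0,V)$ density.

**Lemma B.2.** *For every $r$, we have $P_n^\varrho=\sum_{l\le r}\varepsilon^lp_l^\varrho+o(\varepsilon^r)$ in total variation. Each $p_l^\varrho(z,H)$ is a finite sum of integrals, over the parameters other than $H$, of terms*

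$$(\partial_H^\alpha\varrho)\times(\text{polynomial in }z\text{ with smooth coefficients})\times\phi_V(z).$$

*For $l=0$ the integrand is $\varrho\phi_V$. Under $\theta^*+\varepsilon h$, with $h$ fixed, the law converges in total variation to $p_0^\varrho(z-h,H)$.*

*Proof.* We use the van der Corput estimate [13, Ch. VIII, §2.2]: an oscillatory integral with smooth compactly supported amplitude is $O(\lambda^{-1/k})$ at frequency $\lambda$ if some $k$-th derivative of the phase is bounded away from zero. By Lemma B.1(a), analyticity, compactness and a partition of unity, the characteristic function of $(s(t;x,y),H(t;x))$ therefore decays at a polynomial rate. The rate is uniform in $(\xi,e)$, in $t$ and in the true parameter near $\theta^*$. By compactness, its modulus is also uniformly below one outside each neighborhood of zero.

For large $n$, the average of $n$ copies thus has a bounded continuous density $g_t$. The local Edgeworth theorem [2, Thm. 19.2] expands the standardized density to any order, in supremum norm, as a Gaussian density times polynomials. The bounds just obtained make its Fourier inversion proof uniform in the parameters.

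Near $\theta^*$, the density of $(\hat\theta,\hat H)$ at $(t,H')$ is $\det H'\cdot g_t(0,H')$. To verify this Kac–Rice formula, let $\bar s,\bar H$ be the batch averages, $\delta_a$ an approximate identity, and $f$ a test function supported on positive definite matrices. Consider

$$\mathbb E\int\delta_a(\bar s(t))\det\bar H(t)\,f(t,\bar H(t))\,dt.$$

Changing variables by the injective map $t\mapsto\bar s(t)$ shows that this tends to $\mathbb Ef(\hat\theta,\hat H)$. Continuity of $g_t$ shows that it also tends to the integral of $f$ against the stated density.

Substitute $t=\theta^*+\varepsilon z$ and $H'=H+\varepsilon Y$. We may restrict to $|z|,|Y|\le\log n$ by Hoeffding's inequality. The standardized argument of $g_t$ is $(Hz,\,Y-T[z])+O(\varepsilon|z|^2)$, and its leading part is an invertible linear function of $(z,Y)$. Taylor expansion gives a uniform total variation expansion for $(z,Y)$. Its terms are polynomials times a Gaussian density with $z$-marginal $\phi_V$.

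Finally, integrate against $\varrho$, substitute $H=H'-\varepsilon Y$, expand in $\varepsilon Y$, and integrate out $Y$. The last assertion is the leading term of the same calculation under the shifted parameter. ∎

We identify the coefficients by testing against $f\in C_c^\infty$. Condition on the design, and combine (4) with Taylor expansion of the characteristic function of $S$. No Cramér condition is needed, since $f$ is smooth. With $Z\sim N(0,V)$, the coefficient of $\varepsilon$ in $\mathbb Ef(z,\hat H)$ is

$$\mathbb E\Big\{\partial_Hf\big[T[Z]\big]-\tfrac12\nabla f\cdot H^{-1}T[Z,Z]+\tfrac16\kappa[(H^{-1}\nabla)^3]f\Big\}.\tag{6}$$

Averaging over the design replaces the tensors by their population values, with total error $O(\varepsilon^2)$.

For $K=2$ we need two more orders. For a smooth exponential family with cumulant function $\Phi$, the saddlepoint expansion [1, 5, 12] gives the density of $\hat\theta$ at $t$ as

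$$(n/2\pi)^{d/2}\sqrt{\det\nabla^2\Phi(t)}\ e^{-n\{\Phi(\theta^*)-\Phi(t)-\nabla\Phi(t)\cdot(\theta^*-t)\}}\{1+\rho(t)/n+O(n^{-2})\},$$

$$\rho=\tfrac18Q_{iijj}-\tfrac18T_{iik}T_{jjk}-\tfrac1{12}T_{ijk}T_{ijk}.$$

In $\rho(t)$ the tensors are evaluated at $t$, and repeated indices are contracted with $H^{-1}$. The resulting expansion of $\mathbb Ef$ also holds for our discrete labels. Indeed, its coefficients are universal analytic expressions in the cumulants of orders two to five, and the cumulants of smooth compactly supported densities fill an open set.

For a homogeneous polynomial $P(z)$ of degree $r$, define the commuting operators

$$a_P=\partial_H[\nabla^2P(z)]+\tbinom{r-1}2P(z).$$

For a polynomial $F$ in $(z,\partial_H)$, put

$$\langle F\rangle(H)=\int F(z,\partial_H)\{f(z,H)\phi_{H^{-1}}(z)\}\,dz.$$

Let $P_r$ be the degree-$r$ Taylor term of $\Phi$. Then $\hat H=H+\sum_{r\ge3}\varepsilon^{r-2}\nabla^2P_r(z)$, and the saddlepoint exponent equals $-\frac12\hat H[z,z]+\sum_{r\ge3}\varepsilon^{r-2}\binom{r-1}2P_r(z)$. The coefficients of $\varepsilon$, $\varepsilon^2$ and $\varepsilon^3$ are therefore

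$$\begin{gathered}\langle a_{P_3}\rangle,\qquad \langle a_{P_4}+\tfrac12a_{P_3}^2\rangle+\rho\langle1\rangle,\\ \langle a_{P_5}+a_{P_3}a_{P_4}+\tfrac16a_{P_3}^3\rangle+\rho\langle a_{P_3}\rangle+\nabla\rho\cdot\langle z\rangle.\end{gathered}\tag{7}$$

Averaging over the design adds second-order delta-method terms. At order $\varepsilon^2$, they involve the covariance of the single-instance Hessian, which has degree at most four in $v$. At order $\varepsilon^3$, they are $H$-derivatives of $\langle a_P\rangle$ with $P$ cubic. Their coefficients are $T$ times that covariance, and the covariance of the single-instance second and third derivatives.

It follows that monomials of type $e_5$ or $e_3e_4$ first occur at order $\varepsilon^3$. Their coefficients involve only tensor entries in $v$ and derivatives in $H_v$.

### B.3 Reduction to an approximation problem

Write $P_n=P_n^\pi$ and $p=p_0^\pi$. Select a monomial in $e$ and an order $i\le j$ as follows. For $K\ge3$, take a coordinate of $e$ and $i=1$. For $K=2$, take a coordinate of $e_3$ and $i=1$, or a monomial of type $e_5$ or $e_3e_4$ and $i=3$.

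Let $\ell(e)$ be a polynomial whose $\pi$-inner product is one with the selected monomial and zero with all other monomials of degree at most three. For smooth $a(\xi)$ with compact support inside the open balls, put $\nu=a\ell\pi$. Then $\nu$ has mass zero and $p_l^\nu=0$ for $l<i$. We call $r=p_i^\nu/p$ a *tangent*.

Let $u$ be the unit vector of the first $v$-coordinate, and let $\Gamma=-u\cdot\nabla_zp/p$.

**Proposition B.3.** *For every $\delta>0$, the prior $\pi$ can be chosen so that $\Gamma$ is within $\delta$ in $L^2(p)$ of a finite sum of tangents.*

We first deduce (3). Write $f_n\rightsquigarrow f$ if $f_n\sqrt{dP_n}\to f\sqrt p$ in $L^2$.

*Convergence of tangents.* We claim that $r_n=\varepsilon^{-i}dP_n^\nu/dP_n\rightsquigarrow r$. Note that $|r_n|\le C\varepsilon^{-3}$. Outside a set of $|P_n^\nu|$-mass smaller than every power of $n$, we have $|z|\le\log n$ and $H$ lies in a fixed compact set where its prior density is positive. On this region, Lemma B.2 gives $|p_l^\nu|+|p_l^\pi|\le C_l(1+|z|)^{C_l}p$.

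Expand both laws to high order, and discard the points where either remainder exceeds $n^{-2}p$. These points have mass $O(n^{-4})$ under both $p$ and $P_n$. On the rest of the region, $dP_n=p(1+o(1))$ and $r_n=r+o(1)$ uniformly. The bound on $|r_n|$ makes the discarded parts negligible, proving the claim.

*Convergence of the score.* Given the design, the likelihood ratio of the labels under $\theta^*+\varepsilon hu$ is $1+h\Lambda+O_{L^2}(h^2)$, uniformly for $|h|\le1$. Here $\Lambda$ is a normalized sum of bounded independent centered variables. Thus $\Gamma_n=\mathbb E(\Lambda\mid\text{message})$ has bounded fourth moment. Using the last part of Lemma B.2, let $n\to\infty$ and then $h\to0$. This gives $\Gamma_nP_n\to\Gamma p$ in total variation. Together with $P_n\to p$ and the moment bound, it yields $\Gamma_n\rightsquigarrow\Gamma$.

*Two hypotheses.* Take perturbations $\nu_l$, of orders $i_l$, from Proposition B.3, and set $h=2L/\sqrt M$. Compare $(\theta^*,\pi)$ with

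$$\Big(\theta^*+\varepsilon hu,\ \ \pi-h\sum_l\varepsilon^{-i_l}\nu_l\Big).$$

The second prior is a probability density for large $n$, because $h\varepsilon^{-j}=2L\sqrt{n^j/M}\to0$. The likelihood ratio of one message is

$$1+h\Big(\Gamma_n-\sum_lr_{l,n}\Big)+O_{L^2(P_n)}(h^2\varepsilon^{-j}).$$

Its $\chi^2$-divergence is at most $(\delta^2+o(1))h^2$. The divergence for all $M$ messages is then at most $e^{4L^2\delta^2}-1+o(1)$. The two parameters are $2L/\sqrt N$ apart, and all designs satisfy (C2). Le Cam's two-point inequality, followed by $\delta\to0$, gives (3).

### B.4 Proof of Proposition B.3

Both cases reduce to the following fact.

**Lemma B.4.** *Let $\mu$ be a locally square integrable $\mathbb R^2$-valued function on an open set of positive definite $2\times2$ matrices. If $\partial_H\mu[E]=-\frac12H^{-1}E\mu$ in the sense of distributions for all symmetric $E$, then $\mu=0$.*

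*Proof.* Repeated use of the equation shows that $\mu$ is smooth. Symmetry of its second derivatives gives $[H^{-1}E,H^{-1}F]\mu=0$. After conjugation by $H^{1/2}$, these commutators include a nonzero antisymmetric $2\times2$ matrix, which is invertible. ∎

The formulas for the tangents contain no derivatives in $\omega$. If each $a$ is independent of $\omega$, the conditional $L^2$ approximation error given $\omega$ is continuous in $\omega$. It therefore suffices to approximate at $\omega=\omega_0$. We can then concentrate the $\omega$-factor of $\pi$ near $\omega_0$, and multiply each $a$ by a cutoff in $\omega$ that equals one on nearly all of its mass.

At $\omega_0$, the other coordinates of $z$ form an independent Gaussian factor that cancels from $\Gamma$ and from the tangents. So from now on $z\in\mathbb R^2$, and $H,V$ are $2\times2$. Let $\psi(z,H)\in L^2(p)$ be orthogonal to all tangents. We must show that $\psi\perp\Gamma$. Since $a$ is arbitrary, the coefficient of each selected monomial, evaluated at $f=\psi$, vanishes as a distribution in $\xi$.

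**The case $K\ge3$.** Since $\Sigma_v$ is free, $(H,V)$ ranges over an open set. Define

$$w=-\int\psi\,\nabla\phi_V\,dz,\qquad w_3=-\int\psi\,\nabla^3\phi_V\,dz.$$

The $\kappa$-term of (6) gives $w_3=0$. By the heat equation, $w$ is locally independent of $V$. Write $T_k$ for the matrix $(T_{ijk})_{i,j}$. After Gaussian integration by parts, the $T$-terms of (6) give

$$\sum_{k,l}V_{kl}\big(\partial_Hw[T_k]-\tfrac12T_kH^{-1}w\big)_l=0$$

for every symmetric tensor $T$. This identity is linear in $V$ and holds on an open set, so it holds for $V=\gamma\gamma^\top$ with any $\gamma\ne0$. As $T$ varies, $T[\gamma]$ ranges over all symmetric matrices. Hence $\partial_Hw[E]=\frac12EH^{-1}w$ for all $E$.

Lemma B.4, applied to $H^{-1}w$, gives $w=0$. Therefore $\int\psi\Gamma p=\int w_1\pi=0$.

**The case $K=2$.** Put $\mu=\langle z\rangle$, so that $\int\psi\Gamma p=\int(H\mu)_1\pi$. The tangents of type $e_3$ give $\langle a_P\rangle=0$ for all cubic $P$. This removes the delta-method terms and the term $\rho\langle a_{P_3}\rangle$ from the third-order coefficient. By (7), the other tangents give

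$$\langle a_{P_5}\rangle=-\tfrac18R_{aiijj}\,\mu_a,$$

$$\langle a_{P_3}a_{P_4}\rangle=\big(\tfrac14T_{aij}Q_{ijkk}+\tfrac14T_{ijj}Q_{aikk}+\tfrac16T_{ijk}Q_{aijk}\big)\mu_a\tag{8}$$

for all homogeneous $P_3,P_4,P_5$ with derivative tensors $T,Q,R$. The indices $i,j,k$ are contracted with $H^{-1}$. These constraints are invariant under linear changes of coordinates.

Write $a_{ij}$ for $a_P$ with $P=z_1^iz_2^j$. Let $A,B,C$ be the derivatives in $H$ along $\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$, $\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\right)$. Thus $a_P=A\,\partial_1^2P+2B\,\partial_1\partial_2P+C\,\partial_2^2P+\binom{r-1}2P$. Direct expansion verifies two polynomial identities:

$$\begin{aligned}
a_{30}a_{31}-a_{21}a_{40}&=Aa_{41}-Ba_{50},\\
a_{30}a_{22}-2a_{21}a_{31}+a_{12}a_{40}&=\tfrac43(Aa_{32}-2Ba_{41}+Ca_{50})\\
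&\quad+\tfrac{20}3\{(AC-4B^2)a_{30}+6ABa_{21}-3A^2a_{12}\}.
\end{aligned}$$

Apply $\langle\cdot\rangle$ to both. The last line contributes zero, and (8) turns the rest into first-order equations for $\mu$. With $(g_{ij})=H^{-1}$,

$$-\langle a_{50}\rangle=15g_{11}^2\mu_1,\qquad -\langle a_{41}\rangle=3g_{11}^2\mu_2+12g_{11}g_{12}\mu_1,$$

$$-\langle a_{32}\rangle=6g_{11}g_{12}\mu_2+(6g_{12}^2+3g_{11}g_{22})\mu_1.$$

At $H=I$, the five products on the left have brackets $15\mu_2$, $12\mu_2$, $12\mu_1$, $15\mu_1$ and $12\mu_1$, in order of appearance. With coefficients evaluated at $H=I$, the equations are therefore

$$5B\mu_1-A\mu_2+\mu_2=0,\qquad 2A\mu_1-4B\mu_2+10C\mu_1+3\mu_1=0,\tag{9}$$

in every orthonormal frame.

To solve (9), decompose $\partial_H\mu[E]=(\operatorname{tr}E)\alpha+E^\circ\gamma+\tau[E]$. Here $E^\circ$ is the traceless part of $E$, the vectors $\alpha,\gamma$ lie in $\mathbb R^2$, and $\tau$ is a traceless symmetric 3-tensor. The first equation reads

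$$(3\gamma-\alpha+\mu)_2+4\tau_{112}=0.$$

Under rotation of the frame, the two terms have angular frequencies one and three. Hence $\tau=0$ and $\alpha=3\gamma+\mu$. The second equation gives $12\alpha-6\gamma+3\mu=0$, so $\alpha=\gamma=-\mu/2$.

Any $H$ can be made the identity by a linear change of coordinates. Near each $H$, finitely many of our equations thus express all first derivatives of $\mu$ as smooth linear functions of $\mu$. It follows that $\mu$ is smooth, and the pointwise calculation is valid. In general coordinates it says

$$\partial_H\mu[E]=-\tfrac12H^{-1}E\mu-\tfrac14\operatorname{tr}(H^{-1}E)\,\mu.$$

Lemma B.4, applied to $(\det H)^{1/4}\mu$, gives $\mu=0$. Hence $\psi\perp\Gamma$. This proves Proposition B.3 and completes the proofs of Theorems 5.1 and 5.2. ∎
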